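# RANDOM PROBABILITY MEASURES WITH INDEPENDENT INCREMENTS UP TO NORMALIZATION

Claude

*Autonomous unpublished manuscript*

We study random probability measures on $\mathbb R$, with full support, whose conditional distributions on $(-\infty,x]$ and $(x,+\infty)$ are independent for every $x$. Suppose that the measure is atomless, or that short intervals $I$ have mass at least $\exp(-|I|^{-\gamma})$ with high probability, for some $\gamma<1/2$. We prove that it is then the normalization of $e^{\xi_{x-}}\eta(dx)$, for an essentially unique pair $(\xi,\eta)$ with independent increments. This class contains normalized random measures with independent increments, neutral to the right processes and logistic Brownian densities. Under the same hypotheses the two conditional distributions determine the whole measure, for all but countably many $x$. For this last conclusion the exponent $1/2$ cannot be raised. On $\mathbb R^d$, $d\ge2$, under analogous hypotheses, independence across coordinate hyperplanes leaves only normalized completely random measures.

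*AMS 2020 subject classifications.* Primary 60G57; secondary 60G51, 62F15, 62E10.

*Key words and phrases.* Additive processes, exchangeability, exponential functionals, neutral to the right processes, normalized random measures with independent increments.

## 1. Introduction

The increments of a nondegenerate random distribution function cannot be independent, because they add up to one. Bayesian nonparametrics has got around this obstacle by transforming a process whose increments are independent. Regazzini, Lijoi and Prünster (2003), following Kingman (1975), divide an increasing additive process by its total mass. They compare this device with that of Doksum (1974), who exponentiates the process to obtain a survival function. A third device is to normalize the exponential of a Brownian path, as in the logistic Gaussian priors of Leonard (1978) and Lenk (1988).

All three constructions retain the same trace of independence: for each $x$, the conditional distribution to the left of $x$ is independent of the conditional distribution to the right of $x$. We ask which priors have this property. There are two reasons for asking.

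1. The property says exactly that increments are independent once the normalizing constant is disregarded. It can be stated in terms of the observations, with no reference to a latent process.
2. The answer shows how far the known constructions exhaust the idea on which they rest.

We give the answer for priors with full support that are *thick*. Thickness holds for atomless priors, and for priors under which short intervals are not extremely light. Every thick prior with the property is generated by a bivariate process with independent increments, which can be recovered from a single realization of the prior (Theorem 1). No moment, stationarity or density assumption is made. In two or more dimensions one component of that process is forced to degenerate, and only normalization survives (Theorem 2).

The converse implication is not proved here for priors as thin as the Dirichlet process. For these, uniqueness and recovery can fail, and we do not know whether a representation always exists.

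Earlier characterizations single out smaller classes. Doksum (1974) characterizes his priors by neutrality, which requires in addition that the mass of $(-\infty,x]$ be independent of the conditional distribution to its right. The additive process is then the logarithm of the survival function. In our problem no candidate process is given, and the main task is to find one. James, Lijoi and Prünster (2006) characterize the Dirichlet process among homogeneous normalized random measures by conjugacy. Gnedin, Haulk and Pitman (2010) characterize the two-parameter family by deletion properties. Lijoi, Prünster and Zhang (2026) give a recent survey of these priors.

For finite random vectors, independence of conditional distributions is the subcompositional independence of Aitchison (1982). Pitman and Yor (1992, Lemma 7.5) show that the law of the normalized jumps of a subordinator determines its Lévy measure up to scale. In the stable case the total mass can be read off the small normalized jumps [see Pitman (2003)], and our construction can be seen as a model-free version of that fact. The integrals in our representation are familiar as exponential functionals [Carmona, Petit and Yor (1997), Bertoin, Lindner and Maller (2008)]. We know of no earlier derivation of them from an independence property of a prior.

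Section 2 contains the definitions, Section 3 the representation theorem and Section 4 its consequences. Section 5 gives examples and shows what the hypotheses are needed for. The proofs are collected in the Appendix.

## 2. Preliminaries and basic definitions

By an interval we mean a set $(a,b]\cap\mathbb R$ with $-\infty\le a<b\le+\infty$. Let $\tilde p$ be a random probability measure on $\mathbb R$, defined on $(\Omega,\mathscr F,P)$. Except in Section 5.3, we assume that $\tilde p$ has *full support*: $\tilde p(I)>0$ a.s. for every interval $I$. Fixed atoms are allowed.

Put $\tilde p_I=\tilde p(\cdot\cap I)/\tilde p(I)$, and let $\mathscr F_I$ be the completed $\sigma$-field generated by $\tilde p_I$. If $I\subset J$, then $\mathscr F_I\subset\mathscr F_J$. The property under study is:

**(I)** For every $x\in\mathbb R$, the random measures $\tilde p_{(-\infty,x]}$ and $\tilde p_{(x,+\infty)}$ are independent.

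By iteration, (I) makes the $\sigma$-fields of disjoint intervals mutually independent.

Let $X_1,X_2,\dots$ be conditionally i.i.d. with law $\tilde p$. List the observations not exceeding $x$ in order of appearance, and make a second list of the others. Given $\tilde p$, the lists are independent samples from the two conditional distributions, and each list determines the distribution it is drawn from. Hence (I) says precisely that the two lists are independent.

An *additive pair* $(\xi,\eta)$ consists of a real càdlàg process $\{\xi_x:x\in\mathbb R\}$ with $\xi_0=0$ and a locally finite random measure $\eta$ on $\mathbb R$, such that the vectors
$$\bigl(\xi_{x_i}-\xi_{x_{i-1}},\ \eta(x_{i-1},x_i]\bigr),\qquad i=1,\dots,n,$$
are independent whenever $x_0<\dots<x_n$. The two components may depend on each other and may have fixed jumps. The pair *generates* $\tilde p$ if, almost surely,
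$$\tilde p(dx)=\frac{e^{\xi_{x-}}\,\eta(dx)}{T},\qquad T=\int_{\mathbb R}e^{\xi_{x-}}\,\eta(dx)\in(0,+\infty).\tag{1}$$

When $\xi$ is nonrandom, $\tilde p$ is the normalization of a completely random measure in the sense of Kingman (1967). We then call $\tilde p$ a *normalized random measure with independent increments* (NRMI). This definition allows a nonrandom component and arbitrary fixed atoms.

Write $\tilde p^{\,c}$ for the atomless part of $\tilde p$. We say that $\tilde p$ is *thick on* a bounded interval $K$ if at least one of the following holds.

**(T1)** $P\{\tilde p^{\,c}(K)>0\}>0$.

**(T2)** There are $\gamma\in(0,1/2)$ and a finite atomless measure $\alpha$ on $K$, charging every subinterval, such that
$$\lim_{\delta\downarrow0}\ \sup_{I\subset K,\ \alpha(I)\le\delta}P\bigl\{\tilde p(I)<\exp(-\alpha(I)^{-\gamma})\bigr\}=0,\tag{2}$$
where the supremum is over intervals.

We call $\tilde p$ *thick* if every interval contains one on which $\tilde p$ is thick.

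## 3. The representation theorem

THEOREM 1. *Let $\tilde p$ be a thick random probability measure on $\mathbb R$ with full support.*

(a) *$\tilde p$ satisfies* (I) *if and only if it is generated by an additive pair $(\xi,\eta)$. The pair can be chosen as a measurable function of $\tilde p$.*

*If* (I) *holds, the following statements hold as well.*

(b) *Let $(\xi',\eta')$ be any additive pair generating $\tilde p$, possibly on a larger probability space. There is a nonrandom càdlàg function $c$ such that, almost surely,*
$$\xi'_x=\xi_x+c(x)-c(0),\qquad \eta'(dx)=e^{-c(x-)}\eta(dx).$$

(c) *For every $x$ outside a countable set there are measurable functions $u_x$ and $v_x$ such that*
$$\log\frac{\tilde p(x,+\infty)}{\tilde p(-\infty,x]}=u_x\bigl(\tilde p_{(-\infty,x]}\bigr)+v_x\bigl(\tilde p_{(x,+\infty)}\bigr)\qquad a.s.\tag{3}$$

By (a) and (b), thick priors satisfying (I) are parametrized by the laws of bivariate processes with independent increments, and hence by their Lévy–Khintchine characteristics. By (c), the two lists of Section 2 determine the frequency with which each was filled, although neither list records it.

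One step of the proof needs no thickness and is of independent interest.

PROPOSITION 1. *If $\tilde p$ has full support and satisfies* (I)*, then $\tilde p^{\,c}$ is a.s. absolutely continuous with respect to the nonrandom measure $E[\tilde p^{\,c}]$.*

The proof of Theorem 1 has two steps. First, thickness provides, on arbitrarily short intervals, estimates of the local scale of $\tilde p$ whose errors do not escape to infinity. Second, a weak compactness argument turns these rough estimates into an exact local scale, visible from both sides of a point. The logarithm of that scale is $\xi$, up to an additive constant.

## 4. Some consequences

For atomless priors (T1) is automatic, so no quantitative hypothesis remains.

PROPOSITION 2. *Let $\tilde p$ have full support and be a.s. atomless. Then* (I) *holds if and only if*
$$\tilde p(dx)=\frac{e^{\xi_x}\beta(dx)}{\int e^{\xi_y}\beta(dy)}$$
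*for a nonrandom, locally finite, atomless measure $\beta$ and a càdlàg process $\xi$ with independent increments.*

On the line, one further independence requirement isolates the NRMIs.

PROPOSITION 3. *A thick $\tilde p$ with full support is an NRMI if and only if, for every interval $I\ne\mathbb R$, its conditional distributions on $I$ and on $\mathbb R\setminus I$ are independent.*

In higher dimensions no further requirement is needed. A *box* is a product of intervals, bounded or not.

THEOREM 2. *Let $d\ge2$, and let $\tilde p$ be a random probability measure on $\mathbb R^d$ that a.s. charges every box. Suppose that $\tilde p(\cdot\times B)/\tilde p(\mathbb R\times B)$ is thick for every box $B\subset\mathbb R^{d-1}$. The following are equivalent:*

(i) *For all $i\le d$ and $x\in\mathbb R$, the conditional distributions of $\tilde p$ on $\{s:s_i\le x\}$ and on $\{s:s_i>x\}$ are independent.*

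(ii) *$\tilde p$ is the normalization of a finite completely random measure.*

Among thick priors, therefore, the freedom to choose a random $\xi$ is peculiar to dimension one.

Representation (1) also bears on the distribution of means. Suppose that $\int|f|\,d\tilde p<+\infty$ a.s., and let $\sigma$ be a continuity point of the distribution function $\mathbb F$ of $\int f\,d\tilde p$. Put
$$Y_{x,z}=\int_{(x,z]}(f(y)-\sigma)e^{\xi_{y-}-\xi_x}\eta(dy),\qquad \phi_x(t)=E[\exp(itY_{x,+\infty})].$$
Independence of increments gives the linear recursion
$$\phi_x(t)=E\bigl[e^{itY_{x,z}}\phi_z(te^{\xi_z-\xi_x})\bigr],\qquad x<z.$$
The sign of $Y_{x,+\infty}$ is that of $\int_{(x,+\infty)}(f-\sigma)\,d\tilde p$. The inversion formula of Gurland (1948) thus yields
$$\mathbb F(\sigma)=\frac12-\frac1\pi\lim_{x\to-\infty}\int_0^{+\infty}\frac{\operatorname{Im}\phi_x(t)}{t}\,dt,$$
where the integral is improper. For $\xi\equiv0$ the recursion is solved by the Lévy–Khintchine formula, which is the case treated by Regazzini, Lijoi and Prünster (2003).

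## 5. Three illustrative examples

### 5.1. The classical families

NRMIs correspond to $\xi\equiv0$. Logistic Brownian densities correspond to a Brownian $\xi$ and a nonrandom $\eta$. If $\tilde p$ is neutral to the right, then $\tilde p(x,+\infty)=e^{-\zeta_x}$ for an increasing process $\zeta$ with independent increments. In this case (1) holds with $\xi=\zeta_0-\zeta$ and with the hazard measure $\eta(dx)=\tilde p(dx)/\tilde p[x,+\infty)$ used by Hjort (1990).

Suppose that the jump intensity of $\eta$ on $K$ is at least $\alpha(ds)\rho(dv)$, with $\alpha$ as in (T2). Then
$$P\{\eta(I)<e^{-y}\}\le\exp\{-\alpha(I)\rho(e^{-y},+\infty)\}.\tag{4}$$
Since $\xi$ is a.s. bounded on $K$, (T2) holds whenever $\rho(v,+\infty)\ge(\log 1/v)^{2+\varepsilon}$ for some $\varepsilon>0$ and all small $v$. This covers the normalized stable, inverse Gaussian and generalized gamma processes of positive index, with atomless base measure of full support. It also covers their neutral to the right counterparts.

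The Dirichlet process is both an NRMI and neutral to the right, so statement (b) fails for it.

### 5.2. The exponent $1/2$

Fix $\gamma>1/2$ and choose $r\in(0,1)$ with $\gamma(1+r)>1$. Let $\alpha$ be an atomless probability measure with full support. Put $w(y)=(1+y)^r$ for $y\ge0$ and $w(y)=e^y$ for $y<0$. Let $\eta=\sum_ie^{-y_i}\delta_{s_i}$, where $\{(s_i,y_i)\}$ is a Poisson process with intensity $\alpha(ds)w(y)\,dy$. By (4), the NRMI $\tilde p=\eta/\eta(\mathbb R)$ satisfies (2) with exponent $\gamma$.

Two Poisson processes have equivalent laws if their intensities are equivalent and at finite Hellinger distance [Brown (1971), Takahashi (1990)]. Since $r<1$,
$$\int_{\mathbb R}\bigl(\sqrt{w(y+1)}-\sqrt{w(y)}\bigr)^2dy<+\infty .$$
Multiplying $\eta$ by $e$ on $(x,+\infty)$ therefore gives a random measure whose law is equivalent to that of $\eta$. This operation leaves both conditional distributions unchanged and adds $1$ to the left-hand side of (3). Hence (3) fails for every $x$, and Theorem 1(c) does not extend to any exponent above $1/2$.

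### 5.3. A prior with no representation

Let $\epsilon$ and $\epsilon'$ be independent and uniform on $\{0,1\}$. Let $\tilde p$ be supported by $\{1,2,3,4\}$, with successive log-ratios of masses equal to $\epsilon$, $\epsilon\epsilon'$ and $\epsilon'$. Define the conditional distribution on a null set to be the zero measure. Then (I) holds.

If (1) held, the cut at $x=2$ would give $\epsilon\epsilon'=U+V$, with $(U,\epsilon)$ independent of $(V,\epsilon')$. Given $(\epsilon,\epsilon')=(i,j)$, the variables $U$ and $V$ would be independent with constant sum, and so both would be constant. Then $ij=u_i+v_j$ for $i,j\in\{0,1\}$, which is impossible. Thus (I) alone does not imply (1). This example does not have full support, and it leaves open whether full support alone suffices.

## APPENDIX

Until the proof of Theorem 1, we assume that $\tilde p$ has full support and satisfies (I).

We use two classical facts about differentiation on the line [Saks (1937), Chapter IV]. Let $\lambda$ be locally finite and atomless, and let it charge every interval. The derivative of a finite measure with respect to $\lambda$ exists $\lambda$-a.e., and there it equals the density of the absolutely continuous part. The derivative is $+\infty$ almost everywhere with respect to the singular continuous part. Both statements include one-sided derivatives.

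PROOF OF PROPOSITION 1. Fix a bounded interval $K=(a,c]$ and define on $K$ the random measure
$$\nu(dx)=\frac{\tilde p(c,+\infty)}{\tilde p[x,+\infty)^2}\,\tilde p^{\,c}(dx).$$
It is equivalent to $\tilde p^{\,c}$ on $K$, and its mass is at most $1$. Put $\mu=E[\nu]$, and let $\lambda$ be the sum of $\mu$ and Lebesgue measure.

For $a\le x<z\le c$, the variable $\nu(x,z]$ is $\mathscr F_{(x,+\infty)}$-measurable. By (I), the finite measures $P(d\omega)\nu(\omega,dx)$ and $P\otimes\mu$ agree on all sets $G\times(x,z]$ with $G\in\mathscr F_{(-\infty,x]}$. They therefore agree on the predictable $\sigma$-field of the filtration $(\mathscr F_{(-\infty,x]})_{x\ge a}$.

Let $\Gamma$ be the set of $(\omega,x)\in\Omega\times K$ such that
$$\limsup_{n\to+\infty}\frac{\tilde p[x-1/n,x)}{\tilde p(-\infty,a]\;\lambda[x-1/n,x)}=+\infty .$$
Each ratio is adapted and left continuous in $x$, so $\Gamma$ is predictable. The first differentiation fact gives $(P\otimes\mu)(\Gamma)=0$. Hence the section of $\Gamma$ is a.s. $\nu$-null. By the second fact, that section carries the $\lambda$-singular part of $\tilde p^{\,c}$ on $K$. So this part vanishes.

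Thus $\tilde p^{\,c}$ has on $K$ a jointly measurable density $h$ with respect to $\lambda$. Almost surely, $h=0$ $\lambda$-a.e. on $\{x:E[h(x)]=0\}$. The proposition follows. □

Call a real random variable $A$ an *anchor on* $I$ if $A-\log\tilde p(I)$ is $\mathscr F_I$-measurable. The following rules are immediate.

1. An anchor on $I$ is an anchor on every larger interval.
2. The difference of two anchors on $I$ is $\mathscr F_I$-measurable.
3. A finite almost sure limit of anchors on $I$ is an anchor on $I$.
4. Let $S$ be a Borel function with $S(u_1+z,\dots,u_m+z)=S(u_1,\dots,u_m)+z$. If $A_1,\dots,A_m$ are anchors on $I$, so is $S(A_1,\dots,A_m)$.

PROPOSITION A1. *Suppose that* (T2) *holds on $K=(a,c]$, and put $Z_-=\log\tilde p(-\infty,a]$. There is a constant $M_0$ such that every interval $J\subset K$ has an anchor $A$ with*
$$P\{|A-Z_-|>M_0\}\le1/16 .$$

PROOF. We iterate the median-of-means estimator of Nemirovsky and Yudin (1983). For an integer $k$, let $l$ be the least odd integer not smaller than $2\log_2(32k)$, and put
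$$m=kl,\qquad q=\frac1{16k},\qquad \kappa=\frac5{\sqrt k}.$$
Since $\gamma<1/2$, we can fix $k$ so large that $\kappa m^\gamma<1$. Call an anchor $A$ *$M$-good* if $P\{|A-Z_-|>M\}\le q$.

We claim that there is $M_0$ with the following property. If $M\ge M_0$ and $A_1,\dots,A_m$ are $M$-good anchors on consecutive adjacent subintervals of $K$, then the union of those subintervals has a $\kappa M$-good anchor.

Put $U_j=A_j-Z_-$ and $c_j=E[U_j\mathbb 1\{|U_j|\le M\}]$. Divide the indices into $l$ groups of size $k$. Let $S(u_1,\dots,u_m)$ be the median of the $l$ group averages of the numbers $u_j-c_j$. By rules 1 and 4,
$$S(A_1,\dots,A_m)=Z_-+S(U_1,\dots,U_m)$$
is an anchor on the union.

First let $U'_1,\dots,U'_m$ be independent, with $U'_j$ distributed as $U_j$. By truncation at $M$ and Chebyshev's inequality, a group average exceeds $4M/\sqrt k$ in modulus with probability at most $kq+1/16=1/8$. For the median to exceed this bound, at least half of the averages must do so. Hence
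$$P\{|S(U')|>4M/\sqrt k\}\le2^l8^{-l/2}\le q/2.\tag{5}$$

Next we compare $U$ with $U'$. Put $Z=\log\tilde p(c,+\infty)-Z_-$ and
$$V_j=U_j-Z=A_j-\log\tilde p(c,+\infty).$$
Apply (I) at the left endpoint of the $j$th subinterval. By rule 2, $V_j$ is independent of $(U_1,\dots,U_{j-1})$.

Let $\Psi(u)$ equal $0$ when $|S(u)|\le4M/\sqrt k$ and $1$ when $|S(u)|\ge\kappa M$, and let it be linear in $|S(u)|$ in between. Then $\Psi$ is Lipschitz in each coordinate, with constant $\sqrt k/M$. For $j=m,m-1,\dots,1$ in turn, make three replacements in $E[\Psi(U)]$. Replace $U_j$ by $V_j$, then $V_j$ by $V'_j$, and then $V'_j$ by $U'_j$. Here $(U'_j,V'_j)$ is a copy of $(U_j,V_j)$ independent of everything else.

The second replacement does not change the expectation. Each of the other two changes it by at most $E[1\wedge(\sqrt k|Z|/M)]$. With (5), this gives
$$P\{|S(U)|>\kappa M\}\le q/2+2m\,E\bigl[1\wedge(\sqrt k|Z|/M)\bigr].$$
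The variable $Z$ depends only on $K$. So the right-hand side is at most $q$ for all $M\ge M_0$, where $M_0$ depends neither on the subintervals nor on the anchors. The claim is proved.

Now divide $J$ into $m^n$ intervals of equal $\alpha$-measure. By (2), for large $n$ the logarithm of the mass of each of them is an $M_n$-good anchor, with $M_n=2\alpha(J)^{-\gamma}m^{n\gamma}$. Applying the claim $n$ times gives a $\max(M_0,\kappa^nM_n)$-good anchor on $J$. Since $\kappa^nM_n\to0$, the proof is complete. □

For $b\in\mathbb R$ put $\mathscr G_b=\bigcap_n\mathscr F_{(b-1/n,b+1/n]}$. Call $b$ *regular* if $\mathscr G_b$ is trivial and there are anchors $A_n^-$ on $(b-1/n,b]$, anchors $A_n^+$ on $(b,b+1/n]$ and a constant $C>0$ such that
$$\liminf_{n\to+\infty}P\{|A_n^+-A_n^-|\le C\}>0.\tag{6}$$

PROPOSITION A2. *If $\tilde p$ is thick, the regular points are dense.*

PROOF. For $b\ne b'$, the $\sigma$-fields $\mathscr G_b$ and $\mathscr G_{b'}$ are independent. Their centered $L^2$ spaces are therefore orthogonal subspaces of the separable space $L^2(\mathscr F_{\mathbb R})$. Hence $\mathscr G_b$ is trivial for all but countably many $b$. This argument is familiar from the theory of continuous products [cf. Tsirelson (2004)].

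It remains to check (6) at uncountably many points of any interval $K$ on which $\tilde p$ is thick. Under (T2), Proposition A1 gives (6) at every interior point of $K$, with $C=2M_0$.

Under (T1), take $\lambda$ and $h$ from the proof of Proposition 1 and put
$$A_n^-=\log\frac{\tilde p(b-1/n,b]}{\lambda(b-1/n,b]},\qquad A_n^+=\log\frac{\tilde p(b,b+1/n]}{\lambda(b,b+1/n]}.$$
For $(P\otimes\lambda)$-almost every $(\omega,b)\in\Omega\times K$, both ratios tend to $h(\omega,b)<+\infty$. By (T1), $h>0$ on a set of positive measure. By Fubini's theorem, there is a set of points $b$ of positive $\lambda$-measure at which $A_n^+-A_n^-\to0$ with positive probability. That set is uncountable, because $\lambda$ is atomless. □

PROPOSITION A3. *If $b$ is regular, there is a random variable $H_b$ that is an anchor both on $(a,b]$ and on $(b,c]$, for all $-\infty\le a<b<c\le+\infty$.*

PROOF. Fix $L=(a,b]$ and $R=(b,c]$, and put $Z=\log\tilde p(R)-\log\tilde p(L)$. For large $n$, rule 1 allows us to write
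$$T_n:=A_n^+-A_n^-=Z-U_n-V_n,$$
where $U_n$ is $\mathscr F_L$-measurable and $V_n$ is $\mathscr F_R$-measurable.

Esseen's inequality [Petrov (1995), Chapter 1] bounds $P\{|T_n|\le C\}$ by an absolute constant times
$$C\int_{-1/C}^{1/C}\bigl|E[e^{itT_n}]\bigr|\,dt.$$
By (6) and Fatou's lemma, the set $\Theta=\{t:\limsup_n|E[e^{itT_n}]|>0\}$ has positive Lebesgue measure.

Fix $t\in\Theta$. Pass to a subsequence along which $E[e^{itT_n}]\to\chi\ne0$ and, weakly in $L^2$,
$$e^{-itU_n}\to f\in L^2(\mathscr F_L),\qquad e^{-itV_n}\to g\in L^2(\mathscr F_R).$$
We take weak limits on both sides of the identity
$$e^{-itU_n}e^{-itV_n}=e^{-itZ}e^{itT_n}.\tag{7}$$

The left-hand side of (7) tends weakly to $fg$. It is bounded and $\mathscr F_L\vee\mathscr F_R$-measurable, so it suffices to test it against products of a bounded $\mathscr F_L$-measurable variable and a bounded $\mathscr F_R$-measurable variable. For such products the expectation factorizes by (I).

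For the right-hand side, note that $T_n$ is $\mathscr F_{(b-1/n,b+1/n]}$-measurable. For any $W\in L^2$, reverse martingale convergence and the triviality of $\mathscr G_b$ give
$$E[W\mid\mathscr F_{(b-1/n,b+1/n]}]\to E[W]\quad\text{in }L^2.$$
Hence $E[We^{itT_n}]\to\chi E[W]$, and the right-hand side of (7) tends weakly to $\chi e^{-itZ}$. Therefore
$$e^{-itZ}=fg/\chi\qquad\text{a.s.}\tag{8}$$

Choose nonzero $t_1,t_2\in\Theta$ with irrational ratio. The pair $(e^{-it_1Z},e^{-it_2Z})$ determines $Z$. By (8), $Z=z(\tilde p_L,\tilde p_R)$ for a measurable function $z$. Let $\ell,\ell'$ be copies of $\tilde p_L$ and $r,r'$ copies of $\tilde p_R$, all four independent. Put
$$\Delta=z(\ell,r)-z(\ell',r)-z(\ell,r')+z(\ell',r').$$
By (8), $e^{it_1\Delta}=e^{it_2\Delta}=1$ a.s., so $\Delta=0$ a.s. Fixing a typical value of $(\ell',r')$ gives $Z=U+V$, where $U$ is $\mathscr F_L$-measurable and $V$ is $\mathscr F_R$-measurable. Thus
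$$H_b=\log\tilde p(L)+U=\log\tilde p(R)-V$$
is an anchor on both $L$ and $R$.

The variables obtained from two choices of $(a,c)$ have a difference that is measurable with respect to both $\mathscr F_{(-\infty,b]}$ and $\mathscr F_{(b,+\infty)}$. By (I), this difference is constant. So a single variable serves for all $a$ and $c$. □

PROOF OF THEOREM 1. (a) Suppose first that (1) holds. Both conditional distributions at $x$ are normalized restrictions of the measure $e^{\xi_{y-}-\xi_x}\eta(dy)$. Its restriction to $(-\infty,x]$ is determined by the increments of the pair over subintervals of $(-\infty,x]$. Its restriction to $(x,+\infty)$ is determined by the increments over subintervals of $(x,+\infty)$. Hence (I) holds.

Conversely, assume (I). By Proposition A2, there is a countable dense set $D$ of regular points. Let $H_b$, $b\in D$, be given by Proposition A3. For $b<b'$ in $D$, both $H_b$ and $H_{b'}$ are anchors on $(b,b']$. Their difference is therefore $\mathscr F_{(b,b']}$-measurable, and $\{H_b:b\in D\}$ has independent increments.

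We now use Lévy's centering theorem [Doob (1953), Chapter VIII, Section 6]. It says that, after subtraction of a suitable nonrandom function, almost every path of such a process has finite left and right limits along $D$ at every real point. Subtracting constants preserves anchors, so we may assume that the limits $H_{x-}$ and $H_{x+}$ exist. The process $x\mapsto H_{x+}$ is then càdlàg, hence locally bounded, and its left limits are $H_{x-}$. Define
$$\xi_x=H_{x+}-H_{0+},\qquad \eta(dx)=e^{-H_{x-}}\tilde p(dx).$$
Then $\eta$ is locally finite, and (1) holds with $T=e^{-H_{0+}}$.

Let $I=(b,b']$ with $b,b'\in D$. For $x\in I$, the variable $H_{x-}$ is a limit of variables $H_{b''}$ with $b''\in D\cap(b,b')$, and these are anchors on $I$. Consequently
$$\eta(I)=\int_I\exp\{\log\tilde p(I)-H_{x-}\}\,\tilde p_I(dx)$$
is $\mathscr F_I$-measurable. It follows that the vectors
$$\bigl(H_{b_i}-H_{b_{i-1}},\ \eta(b_{i-1},b_i]\bigr),\qquad i=1,\dots,n,$$
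are independent for $b_0<\dots<b_n$ in $D$. Given $x_0<\dots<x_n$, let each $b_i$ decrease strictly to $x_i$. Independence is preserved in the limit, so $(\xi,\eta)$ is an additive pair.

(b) Let $T'$ be the normalizing constant of $(\xi',\eta')$, and put $H'_x=\xi'_x-\log T'$. Fix $b\in D$. Let $\mathscr L$ and $\mathscr R$ be the completed $\sigma$-fields generated by the increments of $(\xi',\eta')$ within $(-\infty,b]$ and within $(b,+\infty)$. They are independent, and they contain $\mathscr F_{(-\infty,b]}$ and $\mathscr F_{(b,+\infty)}$, respectively. Since
$$H'_b-\log\tilde p(-\infty,b]=-\log\int_{(-\infty,b]}e^{\xi'_{y-}-\xi'_b}\eta'(dy),$$
the variable $H'_b-H_b$ is $\mathscr L$-measurable. The same argument on $(b,+\infty)$ shows that it is $\mathscr R$-measurable. It is therefore constant.

Letting $b\downarrow x$ gives $H'_x=H_{x+}+c(x)$ for all $x$, almost surely, with $c$ nonrandom and càdlàg. Since $\xi'_x=H'_x-H'_0$ and $\eta'(dx)=e^{-H'_{x-}}\tilde p(dx)$, statement (b) follows.

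(c) A càdlàg process has at most countably many fixed discontinuities. At any other point $x$, $H_{x-}=H_{x+}$ a.s. By rules 1 and 3, $H_{x-}$ is an anchor on $(-\infty,x]$ and $H_{x+}$ is an anchor on $(x,+\infty)$. This gives (3). □

PROOF OF PROPOSITION 2. Condition (T1) holds on every bounded interval, so Theorem 1 applies. Under (I), the measure $\eta$ is atomless and has independent increments. It is therefore nonrandom [Kingman (1967)]. It does not charge the countable set of jumps of $\xi$, so $\xi_{x-}$ may be replaced by $\xi_x$ in (1). The converse is contained in Theorem 1(a). □

PROOF OF PROPOSITION 3. For an NRMI, the two conditional distributions are functions of the restrictions of a completely random measure to disjoint sets. So they are independent.

Conversely, the stated condition includes (I). Let $b<b'$ belong to $D$. We have seen that $H_{b'}-H_b$ is $\mathscr F_{(b,b']}$-measurable. Moreover, $H_b$ is an anchor on $(-\infty,b]$ and $H_{b'}$ is an anchor on $(b',+\infty)$. So their difference is also a function of the conditional distribution on the complement of $(b,b']$. Being independent of itself, it is constant. Hence $\xi$ is nonrandom. □

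PROOF OF THEOREM 2. That (ii) implies (i) follows as in the preceding proof. Assume (i), and define anchors on boxes as they were defined on intervals.

For each box $B\subset\mathbb R^{d-1}$, the measure $\tilde p(\cdot\times B)/\tilde p(\mathbb R\times B)$ satisfies the hypotheses of Theorem 1 and condition (I). By Theorem 1(c), for every $x$ outside a countable set $N_B$ there is a variable $H_x^B$ that is an anchor both on $(-\infty,x]\times B$ and on $(x,+\infty)\times B$.

Let $B$ and $B'$ be boxes and let $x\notin N_B\cup N_{B'}$. The difference $H_x^B-H_x^{B'}$ is a function of the conditional distribution on $\{s_1\le x\}$, and also a function of that on $\{s_1>x\}$. By (i),
$$H_x^B-H_x^{B'}\ \text{is a.s. constant.}\tag{9}$$

Choose $B_-$ and $B_+$ so that $\mathbb R\times B_-=\{s_2\le0\}$ and $\mathbb R\times B_+=\{s_2>0\}$. Let $x,z\notin N_{B_-}\cup N_{B_+}$. By (i), the increments $H_z^{B_-}-H_x^{B_-}$ and $H_z^{B_+}-H_x^{B_+}$ are independent. By (9), they differ by a constant. Hence both are constant.

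Fix one such $x_0$ and put $H=H_{x_0}^{B_-}$. By (9) again, for every box $B$ the variable $H$ is an anchor on $(-\infty,x]\times B$ and on $(x,+\infty)\times B$, for all but countably many $x$. By rule 1, this holds for all $x$.

Put $\eta=e^{-H}\tilde p$. The restriction of $\eta$ to a box on which $H$ is an anchor is a function of the conditional distribution on that box. Consider a finite grid of cells $I_i\times B_j$ cut out by coordinate hyperplanes. Applying (i) successively in coordinates $2,\dots,d$ shows that the restrictions of $\eta$ to the slabs $\mathbb R\times B_j$ are mutually independent. Applying (i) in the first coordinate shows that, within each slab, the restrictions to the cells are mutually independent. So all cells of the grid have independent $\eta$-masses.

Finitely many disjoint Borel sets can be approximated, in the measure $E[\tilde p]$, by disjoint unions of grid cells. The corresponding $\eta$-masses converge in probability. Hence $\eta$ is completely random, and $\tilde p=\eta/\eta(\mathbb R^d)$. □
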